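# A SHORT PROOF OF THE BROWN–DENNIS CONVERGENCE THEOREM FOR NONLINEAR LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Dennis minimize a sum of squares $\phi$ by Newton's method, with the Hessian of each residual replaced by a Broyden or a symmetric Powell–Broyden approximation. Their main theorem gives convergence, from sufficiently accurate starting data, to any stationary point at which $\phi$ has a nonsingular Hessian and the residual Hessians satisfy a Lipschitz condition centered at that point. We prove it under the original hypotheses by showing that one norm of the combined error in the point and the matrices never increases. Quadratic convergence for zero residuals follows at once. The same lemma on the updates, under Lipschitz conditions on a ball, gives their Kantorovich-type theorem with a smaller constant. Three assertions in the original Kantorovich-type statements are corrected.

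## 1. Introduction.

Let $f_1,\dots,f_M$ be twice Fréchet differentiable on an open convex set $\Omega\subset E^N$, and consider the minimization of

$$\phi(x)=\sum_{i=1}^M f_i(x)^2 .$$

Write $F=(f_1,\dots,f_M)^T$, let $J_F$ be its Jacobian matrix, and let $H_i$ be the Hessian of $f_i$. The stationary points of $\phi$ are the zeros of $G=J_F^TF$, whose Jacobian is

$$J_G(x)=\sum_{i=1}^M f_i(x)H_i(x)+J_F(x)^TJ_F(x). \tag{1}$$

Brown and Dennis [1] apply Newton's method to $G$ with each $H_i$ in (1) replaced by a secant approximation $B_i$. Their main result, Theorem 1 of [1], is that this process is locally convergent, however large the residual may be.

The difficulty is that the points converge only while the matrices stay accurate, and the matrices stay accurate only if the points converge. The proof in [1] uses a lemma for each of the two updates, a third lemma giving a Lipschitz constant for $J_G$, and an induction that carries bounds on the points, the matrices and the inverses. The standard later argument is that of Broyden, Dennis and Moré [2]; see also [4, Chap. 8]. It estimates the Newton remainder and the inverse, and then closes an induction by summing the deterioration of the matrices over all earlier steps. The recent explicit bounds of Lin, Ye and Zhang [7, Lemma 1] have the same two-part form.

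We examine a single step instead, and show that it does not increase

$$V=\max_i\|B_i-H_i(x^*)\|+4K\|x-x^*\|,$$

where $K$ is a Lipschitz constant for the $H_i$ at $x^*$. The first term may grow, but the second falls by at least as much. No earlier iterate enters the argument and no series is summed. We need neither a Lipschitz estimate for $J_G$ nor an explicit bound for an inverse, and one short lemma covers both updates.

The ingredients have precedents. The identities in Lemma 1 are the familiar projection forms of the updates [2], [9], and comparison with an averaged derivative is standard in the theory of least-change updates [7], [8]. Functions that add a matrix error to an error in the point are used by Kovalev, Gower, Richtárik and Rogozin [6] for randomized updates, and by Rodomanov and Nesterov [11] for greedy ones. There the update directions are chosen so as to reduce the matrix error. Our contribution is the short proof that results from using such a function for ordinary secant updates, where no reduction is guaranteed.

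In §2 we recall the algorithms. In §3 we prove the main theorem and then the other three theorems of [1], keeping their numbers. Theorems 1 and 2 have their full original strength. Theorems 3 and 4 of [1] contain three assertions that are false as printed. We prove corrected statements, and §4 gives the counterexamples.

## 2. Description of the algorithms.

Norms are Euclidean for vectors and spectral for matrices, and gradients are columns. For $B=(B_1,\dots,B_M)$, a list of $N\times N$ matrices, put

$$A(x,B)=\sum_{i=1}^M f_i(x)B_i+J_F(x)^TJ_F(x).$$

A step of either algorithm takes $(x,B)$ to $(x',B')$, where

$$x'=x-A(x,B)^{-1}G(x). \tag{2}$$

Let $s=x'-x$ and $w_i=\nabla f_i(x')-\nabla f_i(x)-B_is$.

ALGORITHM 2.1. Use (2) and Broyden's update

$$B_i'=B_i+\frac{w_is^T}{\|s\|^2}. \tag{3}$$

ALGORITHM 2.2. Start with symmetric $B_i$, and use (2) and Powell's symmetric update

$$B_i'=B_i+\frac{w_is^T+sw_i^T}{\|s\|^2}-\frac{(w_i^Ts)\,ss^T}{\|s\|^4}. \tag{4}$$

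The iterates are denoted by $x_n$ and $B_{i,n}$, and the corresponding value of $A$ by $A_n$.

REMARK 2.1. If $s=0$, then $x$ is already a zero of $G$, and we set $B'=B$.

## 3. Convergence results.

All that we need to know about the updates is that they do not move away from the mean Hessian along the step.

LEMMA 1. *Let $H_i$ be bounded on the segment from $x$ to $x'$, and put $Y=\int_0^1H_i(x+ts)\,dt$. For either algorithm, $\|B_i'-Y\|\le\|B_i-Y\|$. Hence, for any matrices $C$ and $C'$,*

$$\|B_i'-C'\|\le\|B_i-C\|+\|Y-C\|+\|Y-C'\|. \tag{5}$$

*Proof.* We may suppose $s\neq0$. Put $D=B_i-Y$ and $P=ss^T/\|s\|^2$. The gradient is Lipschitz along the segment, so $\nabla f_i(x')-\nabla f_i(x)=Ys$ and $w_i=-Ds$. Substitution in (3) gives

$$B_i'-Y=D(I-P).$$

In Algorithm 2.2 the matrix $D$ is symmetric, and substitution in (4) gives

$$B_i'-Y=D-DP-PD+PDP=(I-P)D(I-P).$$

Since $I-P$ is an orthogonal projection, both have norm at most $\|D\|$. The triangle inequality gives (5). ∎

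THEOREM 1. *Suppose that $G(x^*)=0$, that $J_G(x^*)$ is nonsingular, and that*

$$\|H_i(x)-H_i(x^*)\|\le K_i\|x-x^*\|\qquad(x\in\Omega,\ i=1,\dots,M).$$

*Then there are $\varepsilon,\delta>0$ with the following property. If $\|x_0-x^*\|<\varepsilon$ and $\|B_{i,0}-H_i(x_0)\|\le\delta$ for all $i$, then Algorithms 2.1 and 2.2 are well defined and*

$$\|x_{n+1}-x^*\|\le\tfrac12\|x_n-x^*\|\qquad(n\ge0).$$

*In particular, $x_n\to x^*$.*

*Proof.* Place the origin at $x^*$, take $K>\max_iK_i$, and put

$$V(x,B)=\max_i\|B_i-H_i(0)\|+4K\|x\| .$$

As $V(x,B)\to0$, the matrix $A=A(x,B)$ tends to the nonsingular matrix $J_G(0)$, by (1). Also $G(x)=J_G(0)x+o(\|x\|)$, by the definition of the derivative. Thus

$$x'=A^{-1}\,[Ax-G(x)]=o(\|x\|).$$

So there is a $\rho>0$ such that $V(x,B)\le\rho$ implies that $x\in\Omega$, $A$ is invertible, and $\|x'\|\le\frac12\|x\|$.

For such a pair, the segment from $x$ to $x'$ lies within distance $\|x\|$ of the origin, so $\|Y-H_i(0)\|\le K\|x\|$ in Lemma 1. By (5) with $C=C'=H_i(0)$,

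$$V(x',B')\le\Big(\max_i\|B_i-H_i(0)\|+2K\|x\|\Big)+4K\cdot\tfrac12\|x\|=V(x,B).$$

The iteration therefore never leaves the set $V\le\rho$, on which each step at least halves the error. It starts in that set if $\delta+5K\varepsilon\le\rho$. ∎

REMARK 3.1. The same proof gives the local convergence of Broyden's method for a differentiable system $G(x)=0$ whose Jacobian is nonsingular and Lipschitz at the root. Take $A(x,B)=B$, and replace $\nabla f_i$ and $H_i$ by $G$ and $J_G$.

THEOREM 2. *If, in addition to the hypotheses of Theorem 1, $F(x^*)=0$, then $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^2)$.*

*Proof.* Again let $x^*=0$. By (2),

$$A_nx_{n+1}=\sum_i f_i(x_n)B_{i,n}x_n+J_F(x_n)^T\,[J_F(x_n)x_n-F(x_n)].$$

The $B_{i,n}$ are bounded because $V\le\rho$, and $F(x_n)=O(\|x_n\|)$. The bracket is $O(\|x_n\|^2)$ because the $H_i$ are bounded near $0$. So the right side is $O(\|x_n\|^2)$. Finally, $A_n\to J_F(0)^TJ_F(0)=J_G(0)$, so the $A_n^{-1}$ are bounded. ∎

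We turn to the theorems in which a zero of $G$ is not given in advance. Write $N(x_0,r)$ and $\bar N(x_0,r)$ for the open and closed balls. For the rest of this section assume that $\bar N(x_0,r)\subset\Omega$ and that, with $\beta,\gamma,\eta>0$ and $\delta\ge0$:

i) $J_G$ has Lipschitz constant $\gamma$ on $\bar N(x_0,r)$;

ii) $\|A_0-J_G(x_0)\|\le\delta$;

iii) $A_0$ is invertible and $\|A_0^{-1}\|\le\beta$;

iv) $\|A_0^{-1}G(x_0)\|\le\eta$.

The next lemma is of the kind proved by Rheinboldt [10] and Dennis [3] with majorizing sequences. We use an invariant bound on the residual instead, as Ferreira and Svaiter [5] do for inexact Newton methods.

LEMMA 2. *Let $L\ge\gamma$, $0\le\beta\Delta<1$ and $2\beta L\eta\le(1-\beta\Delta)^2$. Suppose that the smaller root $t_*$ of*

$$p(t)=\eta-(1-\beta\Delta)t+\tfrac12\beta Lt^2$$

*is at most $r$. Consider any iteration $x_{n+1}=x_n-A_n^{-1}G(x_n)$, and put $\tau_n=\sum_{j<n}\|x_{j+1}-x_j\|$. Suppose that, whenever $x_n$ is defined and $\tau_n<t_*$, the matrix $A_n$ is defined and*

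$$\|A_n-A_0\|+\|A_n-J_G(x_n)\|\le\Delta+L\tau_n. \tag{6}$$

*Then the iteration is well defined, $\tau_n<t_*$ for all $n$, and $x_n$ converges to a zero of $G$.*

*Proof.* We show that a step preserves the conditions

$$\tau_n<t_*,\qquad\|A_0^{-1}G(x_n)\|\le p(\tau_n),$$

which hold for $n=0$. Put $\tau=\tau_n$, $a=\beta\|A_n-A_0\|$ and $c=\beta\|A_n-J_G(x_n)\|$. Then (6) reads $a+c\le1+p'(\tau)$, and $p'(\tau)<0$. Hence $\|I-A_0^{-1}A_n\|\le a<1$. So $A_n$ is invertible, and the step length $\sigma$ satisfies $(1-a)\sigma\le p(\tau)$. Since $c-p'(\tau)\le1-a$, we obtain

$$0\le c\sigma\le p(\tau)+p'(\tau)\sigma. \tag{7}$$

The tangent to $p$ at $\tau$ is decreasing, and by strict convexity it is negative at $t_*$. Thus (7) forces $\tau+\sigma<t_*$. By (i), Taylor's formula and (7),

$$\|A_0^{-1}G(x_{n+1})\|\le c\sigma+\tfrac12\beta L\sigma^2\le p(\tau+\sigma),$$

as required.

The path of the iterates has finite length, so $x_n$ converges. The $A_n$ are bounded by (6), so $G(x_n)=-A_n(x_{n+1}-x_n)\to0$. ∎

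THEOREM 3. *Assume (i)–(iv), $\beta\delta<1$ and $h'\equiv\beta\gamma\eta/(1-\beta\delta)^2\le\frac12$. Let $r_0'\le r_1$ be the roots of*

$$q(t)=\eta-(1-\beta\delta)t+\tfrac12\beta\gamma t^2,$$

*and suppose $r\ge r_0'$. Then $G$ has exactly one zero $x^*$ in $\bar N(x_0,r_0')$, and no other zero in $\bar N(x_0,r)\cap N(x_0,r_1)$. The iterates of $\Phi(x)=x-A_0^{-1}G(x)$ from $x_0$ stay in $N(x_0,r_0')$ and converge to $x^*$. If $h'<\frac12$, they converge linearly.*

*Proof.* Lemma 2, with $A_n=A_0$, $\Delta=\delta$ and $L=\gamma$, gives existence and convergence. By (i)–(iii),

$$\|\Phi'(x)\|\le1+q'(\|x-x_0\|). \tag{8}$$

Let $z$ be a zero of $G$ with $t=\|z-x_0\|\le r$. Integrating (8) from $x_0$ to $z$ gives $t=\|\Phi(z)-x_0\|\le t+q(t)$. Hence $t$ does not lie strictly between $r_0'$ and $r_1$.

The segment joining two distinct points of $\bar N(x_0,r_0')$ lies, apart from its ends, in the open ball, where $\|\Phi'\|<1$. So $\Phi$ cannot fix both points. If $h'<\frac12$, then $\|\Phi'\|\le1+q'(r_0')<1$ on the closed ball, which gives the linear rate. ∎

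THEOREM 4. *Assume (i)–(iv) and, for every $i$:*

v) *$H_i$ has Lipschitz constant $K$ on $\bar N(x_0,r)$;*

vi) *$\|F(x)\|_1\le b$ on $\bar N(x_0,r)$;*

vii) *$\|B_{i,0}-H_i(x_0)\|\le\delta'$.*

*Put $\Delta=\delta+2b\delta'$ and $L=\gamma+2bK$, and suppose that*

$$\beta\Delta<1,\qquad h\equiv\frac{\beta L\eta}{(1-\beta\Delta)^2}\le\frac12,\qquad r\ge r_0\equiv\frac{(1-\sqrt{1-2h})(1-\beta\Delta)}{\beta L}.$$

*Then the hypotheses of Theorem 3 hold, and Algorithms 2.1 and 2.2 are well defined and converge to the zero $x^*$ of that theorem.*

*Proof.* Use (5) with $C=H_i(x)$ and $C'=H_i(x')$. By (v), each of its last two terms is at most $\frac12K\|s\|$. Hence, while $\tau_n<r_0$,

$$\|B_{i,n}-H_i(x_n)\|\le\delta'+K\tau_n,\qquad\text{and so}\qquad\|A_n-J_G(x_n)\|\le b(\delta'+K\tau_n).$$

Also $\|A_n-A_0\|\le\|A_n-J_G(x_n)\|+\delta+\gamma\tau_n$. These bounds give (6). Since $t_*=r_0$, Lemma 2 gives convergence to a zero $z$ of $G$ in $\bar N(x_0,r_0)$.

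Clearly $\beta\delta<1$ and $h'\le h$. Either $p=q$, in which case $r_0=r_0'$, or $p>q$ for all $t>0$, in which case $q(r_0)<0$ and $r_0'<r_0<r_1$. In both cases Theorem 3 applies and shows that $z=x^*$. ∎

REMARK 3.2. Theorem 4 of [1] has $\gamma+3bK$ in place of $\gamma+2bK$. That version follows on replacing $K$ by the larger Lipschitz constant $\frac32K$.

## 4. Examples.

The following examples show why Theorems 3 and 4 differ from the printed statements. In both, $M=N=1$.

*Example 4.1. The limit need not be a minimum or a zero of $F$.* In [1], Theorem 3 calls $x^*$ a minimum of $\|F\|$, and Theorem 4 calls it a root of $F$. Take $f_1(x)=1-x^2$, $x_0=0$, $B_{1,0}=-2$ and $r=\frac12$. Then $G(x_0)=0$ and $A_0=J_G(x_0)=-2$. So the hypotheses of both theorems hold with sufficiently small positive $\delta,\delta',\eta$. But $x^*=0$ is a strict local maximum of $\|F\|$, and $F$ has no zero in the ball.

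REMARK 4.1. If $A_0$ is symmetric and positive definite, then $x^*$ is the unique minimizer of $\phi$ on $\bar N(x_0,r_0')$. Indeed, $\|J_G(x)-A_0\|<1/\beta$ on the open ball, so $J_G$ is positive definite there and $\phi$ is strictly convex on the closed ball.

*Example 4.2. The rate in Theorem 3 need not be linear when $h'=\frac12$.* The statement in [1] does not exclude this case. Take $f_1(x)=(1+\frac23x^3)^{1/2}$ for $x>-1$, so that $G(x)=x^2$. Let $x_0=r=1$ and $\gamma=2$. For any $\delta\ge0$, choose $B_{1,0}$ so that $A_0=2+\delta$, and put $\beta=\eta=1/(2+\delta)$. Then $h'=\frac12$ and $r_0'=1$. The iterates $x_{n+1}=x_n-x_n^2/(2+\delta)$ tend to $0$, but $x_{n+1}/x_n\to1$.
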